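# A Sharp Sampling Threshold for Online t-SVD Tensor Completion: Global Convergence of Greedy TOUCAN in the Long-Tube Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The TOUCAN algorithm of Gilman, Tarzanagh and Balzano completes a stream of $d_1\times d_3$ slices of tubal rank $r$, using a greedy step that needs no tuning. Its known guarantee is local and requires whole tubes to be sampled. We analyze it from a random start when single entries are sampled at a rate $p<1$. We assume exact least-squares weights, Gaussian data and a delocalized planted model, and we let $d_3\to\infty$ with $d_1$, $r$, $p$ and the number of slices fixed. For $p>r/d_1$, the error converges to a deterministic curve generated by a Markov chain on one Grassmannian. Without noise, this curve decays geometrically whenever $r\ge2$. The threshold $r/d_1$ is optimal: below it, no method can complete a slice, even when given the true model. The rank condition is also necessary: for $r=1$, the curve stays bounded away from zero. For $r\ge2$, we find the exact leading term of the error floor under small noise.

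## I. Introduction

Sensor arrays, spectral cameras and MRI scanners produce sequences of two-dimensional slices that are often incomplete and too numerous to store. The tensor singular value decomposition (t-SVD) [2] models such slices as elements of a low-dimensional free submodule. TOUCAN [1] learns this submodule online. It fits each slice by least squares and then rotates one subspace at each frequency.

The main algorithm of [1] accepts arbitrary missing entries, but the convergence theorem there concerns missing tubes. Tube sampling splits the problem into separate matrix problems. Entry sampling does not, because the error at each frequency leaks into all the others. The greedy step then divides this leakage by the norm of a random weight vector, which can be very small. It is therefore unclear whether the algorithm converges at all, or how many entries it needs.

We answer both questions in the limit of long tubes, for Gaussian data from a delocalized model. A slice has $rd_3$ free coefficients, so completing it requires a sampling rate of at least $r/d_1$. **For $r\ge2$, every rate above $r/d_1$ suffices, from a random start.** No constant or logarithmic factor is lost. **For $r=1$, the algorithm has a positive error floor at every rate in $(1/d_1,1)$, even without noise.** In both statements $d_3\to\infty$ first, and the number of slices grows afterwards.

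The proof has two parts. First, we show that missing entries act at each frequency like white Gaussian noise whose variance is set by the current average error. Second, we show that a log-determinant potential decreases under this feedback, however large the error is.

### A. Organization of this paper

- Section II fixes notation and recalls the algorithm.
- Section III discusses earlier work.
- Section IV states the assumptions and results.
- Section V lists what remains open. All proofs are in the appendices.

## II. Preliminaries

### A. Notation

Write $d=d_1$, $n=d_3$, $N=dn$ and $\rho=r/d$, where $1\le r<d$. A prime denotes the conjugate transpose. All projectors are orthogonal. For a random variable, $\|\cdot\|_q$ is the $L^q$ norm. Constants $c,C>0$ do not depend on $n$ and may change from line to line.

A sequence is *negligible* if it is at most $\exp(-(\log n)^c)$ in modulus for some $c>0$ and all large $n$. A random sequence is negligible if it obeys such a bound with probability tending to one. A matrix is *flat* if its operator norm is bounded and its largest entry is negligible.

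### B. Free submodules

We identify a lateral slice with a vector $x\in\mathbb R^N$ indexed by $[d]\times\mathbb Z_n$. Its Fourier faces are
$$x_k=n^{-1/2}\sum_h\omega^{-hk}x(\cdot,h)\in\mathbb C^d,\qquad \omega=\exp(2\pi i/n).$$

A free submodule of dimension $r$ corresponds to rank-$r$ projectors $P_k$ on $\mathbb C^d$ with $P_{-k}=\overline{P_k}$. The projector $Q$ onto the submodule is block circulant and acts as $P_k$ on face $k$. We call $(P_k)$ its *symbol*. A block-circulant matrix with symbol $(M_k)$ has entries
$$n^{-1}\sum_k\omega^{hk}(M_k)_{ij}.\tag{1}$$

Let $Q^\star$ be the planted submodule and $Q_t$ the estimate after $t$ slices. As in [1], the error is
$$\epsilon_t=\sum_k\big(r-\operatorname{tr}P_k^\star P_{t,k}\big).$$

### C. The TOUCAN update

Let $D_t$ be the diagonal $0$–$1$ mask of slice $x_t$. TOUCAN computes
$$\hat x_t\in\operatorname*{argmin}_{z\in\operatorname{ran}Q_t}\|D_t(x_t-z)\|,\qquad \gamma_t=D_t(x_t-\hat x_t).$$
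We take this problem to be solved exactly, so that $Q_t\gamma_t=0$.

At frequency $k$, the algorithm rotates the direction $\hat x_{t,k}$ toward $\gamma_{t,k}$. We take the greedy value $\arctan(\|\gamma_{t,k}\|/\|\hat x_{t,k}\|)$ to be the angle of this rotation, as in the rule of [9] that [1] adopts.

For $0<\theta\le1$, define
$$\Psi_\theta(P,y)=P-\frac{Pyy'P}{\|Py\|^2}+\frac{zz'}{\|z\|^2},\qquad z=Py+\theta(I-P)y,$$
with $\Psi_\theta(P,y)=P$ if $Py=0$. For any such $\theta$, the greedy update can be written as
$$P_{t+1,k}=\Psi_\theta(P_{t,k},y_{t,k}),\qquad y_t=\hat x_t+\theta^{-1}\gamma_t.\tag{2}$$
The parameter $\theta$ cancels in (2) and serves only the analysis.

## III. Related Work

### A. Tensor completion

Zhang and Aeron [3] and Lu et al. [4] prove exact batch recovery by tensor nuclear norm minimization, with logarithmic oversampling. Liu et al. [5] study batch alternating minimization. Li et al. [6] analyze online completion in the Tucker model from a warm start.

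The closest result is the theorem of Gilman, Tarzanagh and Balzano [1]. It gives an expected contraction near the solution when order $r\log^2(d_1)\log(rd_3)$ whole tubes per slice are observed. It also assumes that the residuals are incoherent.

### B. Subspace tracking

For $d_3=1$, TOUCAN is GROUSE [7], whose local convergence was established by Balzano and Wright [8]. Zhang and Balzano [9] prove global convergence of the greedy step with complete data, and expected improvement with undersampled data. Our potential is the negative logarithm of their determinant similarity.

Wang, Eldar and Lu [10] derive differential equations for GROUSE as the ambient dimension grows. In our limit that dimension is fixed, the steps remain of order one, and many subspaces interact.

### C. Random restrictions

Asymptotic freeness of random masks and Fourier-like matrices is studied in [11]–[13]. Lemma A.1 is a quantitative estimate of this kind. The fact that a suitably debiased estimate behaves like signal plus white noise is familiar from orthogonal approximate message passing [14], [15].

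We also borrow the two-round exposure argument of random graph theory and the $U^2$ inequality of additive combinatorics. The inverse moment behind the rank-one failure is the one that governs noise amplification in normalized LMS filters.

## IV. Main Results

### A. Model

Fix $d$, $r$, $p\in(0,1)$ and $\sigma\ge0$. The random objects below are mutually independent.

**A1.** The planted model is deterministic, and $Q^\star-\rho I$ is flat.

**A2.** The slices are $x_t=x_t^\star+\sigma z_t$, with $x_t^\star\sim\mathcal N(0,Q^\star)$ and $z_t\sim\mathcal N(0,I)$. Each entry is observed independently with probability $p$.

**A3.** The initial submodule is spanned by a $d\times r\times n$ tensor with i.i.d. standard Gaussian entries.

The law of $x_t^\star$ is the one assumed in [1]. If the planted model is itself drawn as in A3, as in the synthetic experiments of [1], then (1) and Hoeffding's inequality bound the entries of $Q^\star-\rho I$ by $C\sqrt{\log n/n}$ with probability tending to one. Our results then apply by conditioning.

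### B. The limit chain

For $\rho<p<1$, set
$$\theta=\frac{p-\rho}{1-\rho},\qquad\bar\theta=1-\theta.$$
Fix a rank-$r$ projector $P^\star$ on $\mathbb C^d$, and let $e(P)=r-\operatorname{tr}P^\star P$. Starting from a uniformly random rank-$r$ projector $\mathsf P_0$, define
$$e_t=\mathbb E\,e(\mathsf P_t),\qquad\tau_t^2=\frac{\sigma^2}{\theta}+\frac{\bar\theta\,e_t}{\theta(d-r)},\tag{3}$$
$$\mathsf P_{t+1}=\Psi_\theta(\mathsf P_t,\mathsf y_t),\qquad\mathsf y_t\sim\mathcal{CN}(0,P^\star+\tau_t^2I),\tag{4}$$
where $\mathsf y_t$ is independent of the past.

By unitary invariance, $e_t$ does not depend on $P^\star$. Also $\tau_t>0$ for all $t$. Indeed $e_0>0$, and if $\tau_t>0$, then the range of $\mathsf P_{t+1}$ contains a conditionally nondegenerate Gaussian vector, so $e_{t+1}>0$.

**Theorem IV.1 (Long-tube limit).** *Assume A1–A3 and $\rho<p<1$. For every fixed $t$, as $n\to\infty$,*
$$\frac{\epsilon_t}{n}\to e_t,\qquad\frac{\|\hat x_t-x_t^\star\|^2}{n}\to e_t+r\tau_t^2\qquad\text{in probability.}$$

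### C. Convergence

**Theorem IV.2 (Global convergence).** *Let $r\ge2$ and $\rho<p<1$.*

*(a) If $\sigma=0$, then $e_t\le C\lambda^t$ for all $t$, where $C$ and $\lambda<1$ depend only on $d,r,p$. If moreover $r\ge3$, then*
$$\sum_{t\ge0}\frac{e_t}{r}\le\frac{2pr(1+\log d)}{(p-\rho)^2}.\tag{5}$$

*(b) As $\sigma\to0$,*
$$\limsup_{t\to\infty}\left|e_t-\frac{r(d-r)}{r-2+\theta}\,\sigma^2\right|=o(\sigma^2).$$

**Theorem IV.3 (Both conditions are needed).**

*(a) Assume A1–A3 and $p<\rho$. For every fixed $t$, we have $Q_t=Q_0$ with probability tending to one. Moreover, every estimator $\tilde x_t$ based on the observations and on $Q^\star$ satisfies $\mathbb E\|\tilde x_t-x_t^\star\|^2/n\ge r-pd$.*

*(b) If $r=1$ and $\rho<p<1$, then $\inf_te_t>0$, even when $\sigma=0$.*

**Remark IV.4.** Take $\sigma=0$, $r\ge2$ and $\rho<p<1$. By Theorems IV.1 and IV.2, the normalized submodule and completion errors are below $\delta$ after $O(\log(1/\delta))$ slices, with probability tending to one as $d_3\to\infty$. This number of slices does not depend on $d_3$. For $r\ge3$ and $p\ge2\rho$, (5) shows that $O(rd_1d_3\log(d_1)/\delta)$ observed entries bring $e_t/r$ below $\delta$, with an absolute constant.

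**Remark IV.5.** Ordinary incoherence cannot replace A1. Suppose that all $P_k^\star$ equal one real incoherent projector. The $n$ columns of a slice are then independent, and about a fraction $(1-p)^d$ of them contain no observed entry. No method can complete those columns.

**Remark IV.6.** The greedy step amplifies leakage by the factor $\mathbb E\|s\|^{-2}=1/(r-1)$, where $s\sim\mathcal{CN}(0,I_r)$. This factor is infinite at $r=1$. Under tube sampling there is no leakage, which is why the rank-one failure does not appear in the theory of [1].

## V. Discussion & Future Work

In the long-tube limit and under A1–A3, greedy TOUCAN reaches the counting bound for slice completion exactly when the tubal rank is at least two.

We have not proved convergence as $t\to\infty$ at a fixed $d_3$. We have also not treated the critical rate $p=\rho$, inexact least-squares solves, or data with unequal power across frequencies. Lemma C.3 gives the contraction factor $1-\theta(r-2+\theta)/(r(r-1))$ for the linearization of the noiseless chain. Whether this is also the asymptotic rate from a random start remains open.

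## Appendix A. Supporting Lemmas of Theorem IV.1

We use three published facts.

- **(F1)** [16, Theorem 2]. Let $X$ be a function of independent variables. Suppose that changing variable $z$ changes $X$ by at most $\Delta_z$, a function of the original variables. Then, for $q\ge2$, $\|X-\mathbb EX\|_q\le C\sqrt q\,\|(\sum_z\Delta_z^2)^{1/2}\|_q$.
- **(F2)** [17, Example 3.6.7]. Let $\mathsf a,\mathsf b$ be projections that are free under a faithful trace, with traces $a,b>0$ and $a+b<1$. Then $\|\mathsf{aba}\|=(\sqrt{a(1-b)}+\sqrt{b(1-a)})^2<1$.
- **(F3)** [18, Theorem 1.1]. If a projector $\Pi$ on $\mathbb R^N$ has diagonal entries at most $\mu$, and $D$ is a mask of rate $p$, then $\Pi D\Pi\succeq\frac p2\Pi$ except with probability at most $N\exp(-p/(8\mu))$.

**Lemma A.1.** *Let $T$ be diagonal with independent centered entries. Let the vectors $a,b$ and the matrices $S_1,\dots,S_{j-1}$ be deterministic. Suppose that all of these have norm at most $L$, and that the entries of $a$ and of each $S_i$ have modulus at most $\zeta$. Then the "word"*
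$$X=a'TS_1T\cdots S_{j-1}Tb$$
*satisfies $\|X\|_q\le C^{j^2}q^{j/2}\zeta$ for $q\ge\max(2,\log N)$, where $C=C(L)$.*

*Proof.* Let $\ell_j$ be the supremum of $\zeta$ and of the norms $\|X\|_q$ over all such words with at most $j$ factors $T$. Thus $\ell_0=\zeta$.

Singling out the $i$th factor $T$, write $X=a_iTb_i$. Let $W_{il}=S_iT\cdots TS_{l-1}$ be the product strictly between the $i$th and $l$th factors. Put
$$\Lambda=\max_{z,i,l}\big\{|(a_i)_z|,\ |(W_{il})_{zz}|\big\},\qquad B_z=\sum_i|(b_i)_z|.$$
Then $\sum_zB_z^2\le C^j$. Each quantity in $\Lambda$ is either an entry bounded by $\zeta$ or a word with fewer than $j$ factors $T$, since rows and columns of the $S_i$ are admissible end vectors. Hence
$$\|\Lambda\|_q\le(2j^2N)^{1/q}\ell_{j-1}\le C^j\ell_{j-1}.$$

If $T_{zz}$ changes by $\Delta$, then $X$ changes by
$$\sum_{m\ge1}\ \sum_{i_1<\dots<i_m}\Delta^m(a_{i_1})_z(W_{i_1i_2})_{zz}\cdots(W_{i_{m-1}i_m})_{zz}(b_{i_m})_z.$$
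This has modulus at most $C^j\Lambda B_z$. By (F1), $\|X-\mathbb EX\|_q\le C^j\sqrt q\,\ell_{j-1}$.

The same expansion shows that setting $T_{zz}=0$ changes $(b_1)_z$ by at most $C^j\Lambda B_z$. The modified value is independent of the centered variable $T_{zz}$. Since $X=\sum_z\bar a_zT_{zz}(b_1)_z$, Cauchy–Schwarz gives $|\mathbb EX|\le C^j\mathbb E\Lambda$.

Thus $\ell_j\le C^j\sqrt q\,\ell_{j-1}$, and the claim follows by induction. ∎

We apply the lemma with
$$\zeta=\exp(-(\log n)^c),\quad c<1,\qquad J=\lceil(\log n)^{c/3}\rceil,\qquad q=\log^2N.$$
By Markov's inequality, any polynomially large family of words of length $O(J)$ is bounded by $\sqrt\zeta$ with probability tending to one. Both $C^J\sqrt\zeta$ and $\lambda^J$, for fixed $\lambda<1$, are negligible. The next two lemmas are uniform over inputs with given norm and entry bounds.

**Lemma A.2.** *Let $Q$ be a deterministic projector such that $S=Q-\rho I$ is flat, and let $D$ be a mask of rate $p>\rho$. With probability tending to one, $\|Dx\|\ge c\|x\|$ for all $x\in\operatorname{ran}Q$.*

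*Proof.* Write $D$ as the union of independent masks $D_1,D_2$, with rates $p_1\in(\rho,p)$ and $p_2>0$. Let $T=D_1-p_1I$ and $H=Q(I-D_1)Q$.

The square of $S$ is a combination of $I$ and $S$, and likewise for $T$. These relations give
$$H^J=f_0I+f_1T+R,$$
where $R$ is a combination of alternating products of $S$ and $T$ that contain $S$. Its coefficients have total modulus at most $C^J$.

The same expansion holds for free projections of traces $\rho$ and $p_1$. In that setting $R$ and $RT$ have trace zero, and $H$ has norm $\lambda<1$ by (F2). Therefore $|f_0|+|f_1|\le C\lambda^J$.

Consider a diagonal entry of a product in $R$. After the outer factors $T$ are removed, it is an entry of $S$ or a word as in Lemma A.1. Hence, with probability tending to one,
$$\max_z(H^J)_{zz}\le C\lambda^J+C^J\sqrt\zeta.$$
Let $\Pi$ project onto the eigenvalues of $H$ above $\lambda_1=(1+\lambda)/2$. Since $\Pi\preceq\lambda_1^{-J}H^J$, its diagonal is negligible, and (F3) applies to $\Pi$ and $D_2$. For $x\in\operatorname{ran}Q$ we obtain
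$$\|Dx\|\ge\|D_1x\|\ge\sqrt{1-\lambda_1}\,\|x-\Pi x\|,$$
$$\|Dx\|\ge\|D_2x\|\ge\sqrt{p_2/2}\,\|\Pi x\|-\|x-\Pi x\|.$$
Together these bound $\|x\|$ by a constant multiple of $\|Dx\|$. ∎

**Lemma A.3.** *In the setting of Lemma A.2, let $Q$ and a bounded covariance matrix $\Sigma$ be block circulant. Let $\Gamma=(I-Q)\Sigma(I-Q)$, and suppose that $\Gamma-gI$ is flat for a constant $g$. With probability tending to one, the vector $y$ in (2) equals $x+Zx$, where $Z$ depends only on $Q$ and $D$, $\|Z\|\le C$, and $ZQ=0$. In the Fourier basis, the matrices*
$$Z\Sigma\qquad\text{and}\qquad Z\Sigma Z'-\frac{\bar\theta g}{\theta(1-\rho)}I$$
*have uniformly negligible entries.*

*Proof.* By Lemma A.2, $\hat x$ is unique and linear in $x$, with $\|\hat x\|\le C\|x\|$. It equals $x$ when $x\in\operatorname{ran}Q$. Since
$$Zx=(\theta^{-1}D-I)(x-\hat x),$$
the first assertions follow.

The normal equations give $\hat x=Qy$, so $x-\hat x=(I-Q)x-\rho Zx-SZx$. Substituting this and moving the term with $\rho$ to the left yields
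$$Z=T(I-Q)-TSZ,\qquad T=\frac{D-pI}{p(1-\rho)}.$$
Our choice of $\theta$ is the one that makes $T$ centered. With $Y_i=(TS)^iT$, iteration gives
$$Z=\sum_{i<J}(-1)^iY_i(I-Q)+(-1)^JY_{J-1}SZ.\tag{6}$$

We have $T^2=s^2I+c_1T$ and $S^2=\rho(1-\rho)I+c_2S$ for real constants $c_1,c_2$. Here
$$s^2=\frac{1-p}{p(1-\rho)^2},\qquad\chi:=s^2\rho(1-\rho)=\frac{\rho(1-p)}{p(1-\rho)}<1.$$
Consequently $Y_0Y_l=c_1Y_l+s^2(ST)^l$, the transposed identity holds for $Y_lY_0$, and
$$Y_iY_l=c_1Y_{i+l}+s^2c_2Y_{i+l-1}+\chi Y_{i-1}Y_{l-1}\qquad(i,l\ge1).$$

Let $a,b$ be Fourier basis vectors. Both $a$ and $Sa$ lie in a single frequency, so their entries are at most $n^{-1/2}$. Lemma A.1 now gives, simultaneously for all such $a,b$ and all $i,l<J$,
$$a'Y_iY_lb=\mathbf 1_{i=l}\,s^2\chi^i\,a'b+O(C^J\sqrt\zeta),$$
$$a'Y_i(\Gamma-gI)Y_lb=O(\sqrt\zeta),\qquad a'Y_i(I-Q)\Sigma b=O(\sqrt\zeta).$$

In particular, $\|a'Y_{J-1}\|$ is negligible. Since $\|Z\|\le C$, the last term of (6) contributes negligibly. Summing the other terms shows that $a'Z\Sigma b$ is negligible and that $a'Z\Sigma Z'b$ equals $gs^2(1-\chi)^{-1}a'b$ up to a negligible error. Finally, $s^2/(1-\chi)=\bar\theta/(\theta(1-\rho))$. ∎

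## Appendix B. Proof of Theorem IV.1

For a sequence $(g_k)$, let $[g]=\max_h|n^{-1}\sum_k\omega^{hk}g_k|$. Bounding the fourth power of the maximum by the sum over $h$ gives
$$[g]^4\le n^{-3}\sum_{k_1+k_2=k_3+k_4}g_{k_1}g_{k_2}\bar g_{k_3}\bar g_{k_4}.\tag{7}$$
Call a quadruple *generic* if the eight residues $\pm k_i$ are distinct. All but $O(n^2)$ of the quadruples in (7) are generic.

For a bounded Borel function $f$ of two projectors, let $f_t(P^\star)=\mathbb Ef(P^\star,\mathsf P_t)$. We prove the following statement by induction.

> $(H_t)$: For every such $f$, the sequence $g_k=f(P_k^\star,P_{t,k})-f_t(P_k^\star)$ has negligible $[g]$.

**(i) The initial step.** On a generic quadruple, the $P_{0,k_i}$ are independent and uniform. Thus (7) has expectation $O(1/n)$, and Markov's inequality proves $(H_0)$.

**(ii) Flatness.** Assume $(H_t)$, and let $\Sigma=Q^\star+\sigma^2I$. Apply $(H_t)$ to the entries of the matrix functions
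$$P\qquad\text{and}\qquad(I-P)(P^\star+\sigma^2I)(I-P).$$
By unitary equivariance, the expectation of each under the chain is a fixed linear combination of $P^\star$ and $I$. Their traces are $r$ and $e_t+(d-r)\sigma^2$.

By (1) and A1, with probability tending to one, the matrices $Q_t-\rho I$ and $(I-Q_t)\Sigma(I-Q_t)-gI$ are therefore flat, where
$$g=\big(e_t+(d-r)\sigma^2\big)/d.$$

**(iii) The effective observation.** Condition on such a past, and on a mask $D_t$ for which the conclusions of Lemma A.3 hold. Then $y_t$ is a centered real Gaussian vector with covariance $(I+Z)\Sigma(I+Z)'$. By (3), this covariance differs from $Q^\star+\tau_t^2I$ by negligible entries in the Fourier basis.

The joint law of four faces $y_{t,k_i}$ is determined by the covariance blocks at the frequencies $\pm k_i$. The dimension of these faces is fixed, and $\tau_t>0$. Hence, uniformly over generic quadruples, their law is within negligible total variation distance of that of independent vectors $\mathcal{CN}(0,P_{k_i}^\star+\tau_t^2I)$.

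**(iv) The induction step.** Let $F(P^\star,P)=\mathbb Ef(P^\star,\Psi_\theta(P,\mathsf y_t))$, and put
$$g_k=f(P_k^\star,P_{t+1,k})-F(P_k^\star,P_{t,k}).$$
By (2) and (iii), every generic term of (7) has negligible conditional expectation. Thus $[g]$ is negligible. The function $F$ is bounded and Borel, and $F_t=f_{t+1}$. Applying $(H_t)$ to $F$ proves $(H_{t+1})$.

**(v) The errors.** Taking $f(P^\star,P)=r-\operatorname{tr}P^\star P$ and $h=0$ gives $\epsilon_t/n\to e_t$. Next,
$$\hat x_t-x_t^\star=-(I-Q_t)x_t^\star+Q_t(\sigma z_t+Zx_t).$$
Since $\operatorname{tr}Q_tZ=0$, the conditional mean of its squared norm is
$$\epsilon_t+rn\sigma^2+\operatorname{tr}(Q_tZ\Sigma Z').$$
The matrix $Q_t$ is block diagonal in the Fourier basis, so Lemma A.3 shows that the last term is $rn(\tau_t^2-\sigma^2)+o(n)$. The vector is Gaussian with bounded covariance, so its squared norm has conditional variance $O(n)$. This proves the second limit. ∎

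## Appendix C. Supporting Lemmas of Theorem IV.2

In this appendix $r\ge2$, $\tau>0$, $y\sim\mathcal{CN}(0,P^\star+\tau^2I)$ and $P^+=\Psi_\theta(P,y)$. Constants depend only on $d,r,\theta$ unless indicated.

Let $\phi_1,\dots,\phi_r$ be the principal angles between $P$ and $P^\star$. Then
$$e(P)=\sum_i\sin^2\phi_i\ \le\ \Phi(P):=-\sum_i\log\cos^2\phi_i.$$
We assume $\Phi(P)<\infty$. Define
$$\alpha=\frac r{r-1},\qquad\kappa=1+\tau^2,\qquad K=\frac{\theta^2(d-r)}{r-1},\qquad\beta=\frac{K\tau^2}{\kappa},$$
$$G_\beta(u)=\log\frac{(1-\bar\theta u)^2}{(1-u)\big(1+\beta-(1-\alpha\theta^2)u\big)},\qquad0\le u<1.$$

**Lemma C.1.** *Let $k_0\ge1\ge k_1$. If $\theta\ge\frac12$ or $\bar\theta k_0\le(1+\theta)k_1$, then*
$$u\mapsto\log\frac{(1-\bar\theta u)^2}{(1-u)(k_0-k_1u)}$$
*is convex on $[0,1)$. In particular, $G_\beta$ is convex for $0\le\beta\le2\theta\bar\theta$.*

*Proof.* The second derivative is
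$$\frac1{(1-u)^2}+\frac{k_1^2}{(k_0-k_1u)^2}-\frac2{(1/\bar\theta-u)^2}.$$
If $\theta\ge\frac12$, the first term dominates the last. Under the other hypothesis, the midpoint of $1$ and $k_0/k_1$ is at most $1/\bar\theta$. The claim then follows because $x\mapsto(x-u)^{-2}$ is convex and decreasing for $x\ge1$.

For the last assertion, use $\alpha\le2$ and note that, when $\theta\le\frac12$,
$$(1+\theta)(1-2\theta^2)-\bar\theta(1+2\theta\bar\theta)=2\theta^2(1-2\theta)\ge0.\qquad∎$$

**Lemma C.2 (Drift).** *Let $X=\Phi(P^+)-\Phi(P)$ and $\bar u=e(P)/(r\kappa)$. Then $\mathbb E\exp(X/8)\le C$. If $\beta\le2\theta$, then*
$$\mathbb E\exp(\gamma X)\le\exp\big(-\gamma G_\beta(\bar u)+C\gamma^2\big)\qquad(0<\gamma\le\tfrac18),\tag{8}$$
*and consequently $\mathbb EX\le-G_\beta(\bar u)$.*

*Proof.* **(i) The determinant ratio.** Choose orthonormal bases with $U^{\star\prime}U=A=\operatorname{diag}(\cos\phi_i)$. Put $w=U'y$ and $v=(I-P)y$. The range of $P^+$ is spanned by the columns of
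$$\tilde U=U+\theta vw'/\|w\|^2.$$
The matrix determinant lemma, applied to $\tilde U'\tilde U$ and $U^{\star\prime}\tilde U$, gives $\exp X=\mathcal D/|\mathcal M|^2$, where
$$\mathcal D=1+\theta^2\frac{\|v\|^2}{\|w\|^2},\qquad\mathcal M=1+\theta\frac{w'A^{-1}U^{\star\prime}v}{\|w\|^2}.$$

**(ii) Conditioning on the weights.** Set
$$u_i=\frac{\sin^2\phi_i}{\kappa},\qquad c_i=\cos^2\phi_i+\tau^2=\kappa(1-u_i),\qquad\nu_i=\frac{\tau^2u_i}{c_i}.$$
Then $0\le\nu_i\le u_i$, and $\nu_i$ is an increasing function of $u_i$.

Write $w_i=\sqrt{c_i}\,g_i$ with $g\sim\mathcal{CN}(0,I_r)$. The vector $\pi=(|g_i|^2/\|g\|^2)_i$ is uniform on the simplex and independent of $\|g\|$. With $u=\sum_i\pi_iu_i$, we have $\mathbb Eu=\bar u$ and $\|w\|^2=\kappa\|g\|^2(1-u)$.

Given $w$, the vector $v$ is circular Gaussian with mean $(I-P)U^\star A\operatorname{diag}(c_i)^{-1}w$. This mean has squared norm $\kappa\sum_i(u_i-\nu_i)|g_i|^2$. Since $\mathbb E\|v\|^2=\kappa\sum_iu_i+(d-r)\tau^2$, the conditional covariance has trace $(d-r)\tau^2+\kappa\sum_i\nu_i$.

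Using $U^{\star\prime}(I-P)U^\star=I-A^2$ and $\mathbb E\|g\|^{-2}=1/(r-1)$, we obtain
$$m:=\mathbb E[\mathcal M\mid w]=\frac{1-\bar\theta u}{1-u},\qquad\mathbb E[\mathcal D\mid\pi]=\frac{B}{1-u},$$
where
$$B=1-u+\beta+\theta^2\sum_i\pi_i(u_i-\nu_i)+\frac{\theta^2}{r-1}\sum_i\nu_i.$$
Note that $\theta^2/(r-1)\le B\le C$.

**(iii) Removing the fluctuation of $\mathcal M$.** For $0\le a\le1$, Parseval's identity and Gauss's summation formula give
$$\frac1{2\pi}\int_0^{2\pi}|1+a\exp(i\varphi)|^{-4\gamma}d\varphi=\sum_j\binom{-2\gamma}{j}^2a^{2j}\le\frac{\Gamma(1-4\gamma)}{\Gamma(1-2\gamma)^2}\le1+C\gamma^2.$$
For $a>1$, the integral is $a^{-4\gamma}$ times its value at $1/a$, so the same bound holds.

Given $w$, the variable $\mathcal M-m$ is rotation invariant, and $m$ depends only on $\pi$. Hence $\mathbb E[|\mathcal M|^{-4\gamma}\mid\pi]\le(1+C\gamma^2)m^{-4\gamma}$. The conditional Cauchy–Schwarz and Jensen inequalities give
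$$\mathbb E\exp(\gamma X)\le(1+C\gamma^2)\,\mathbb E\exp(\gamma Y),\qquad Y=\log\frac{(1-u)B}{(1-\bar\theta u)^2}.$$
Since $Y\le C$, the first assertion follows.

The ratio $(1-u)/(r(1-\bar u))$ lies between $\min_i\pi_i$ and $1$. Therefore $Y-\mathbb EY$ is bounded above and has bounded second moment, and
$$\mathbb E\exp(\gamma Y)\le\exp(\gamma\mathbb EY+C\gamma^2).$$
To prove (8), it remains to show that $\mathbb EY\le-G_\beta(\bar u)$.

**(iv) A rearrangement.** Define
$$B_0(u)=1+\beta+\frac{\theta^2\bar u}{r-1}-(1-\theta^2)u.$$
Since $\sum_i\nu_i\le r\bar u$, we have $B\le B_0(u)+\theta^2\sum_i(1/r-\pi_i)\nu_i$. Put $h_i=\mathbb E[\pi_i/B_0(u)]$. Concavity of the logarithm gives
$$\mathbb E\log B\le\mathbb E\log B_0(u)+\theta^2\Big(\frac1r\sum_i\nu_i\sum_jh_j-\sum_i\nu_ih_i\Big).\tag{9}$$

Let $\tilde u$ be the value of $u$ after $\pi_i$ and $\pi_j$ are exchanged. Then
$$h_i-h_j=\tfrac12\mathbb E\Big[(\pi_i-\pi_j)\Big(\frac1{B_0(u)}-\frac1{B_0(\tilde u)}\Big)\Big],\qquad u-\tilde u=(\pi_i-\pi_j)(u_i-u_j).$$
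Since $1/B_0$ is increasing, the $h_i$ are ordered like the $u_i$, and hence like the $\nu_i$. By Chebyshev's sum inequality, the last term of (9) is nonpositive.

Finally, $\beta\le2\theta$ implies $B_0(0)\le(1+\theta)^2$, so Lemma C.1 applies with $k_1=1-\theta^2$. Jensen's inequality gives
$$-\mathbb EY\ge\mathbb E\log\frac{(1-\bar\theta u)^2}{(1-u)B_0(u)}\ge\log\frac{(1-\bar\theta\bar u)^2}{(1-\bar u)B_0(\bar u)}=G_\beta(\bar u).$$
This proves (8). Applying Jensen's inequality to (8) and letting $\gamma\to0$ bounds $\mathbb EX$. ∎

Define $V_\gamma=(\exp(\gamma\Phi)-1)/\gamma$. It increases with $\gamma$ and satisfies $V_\gamma\ge\Phi\ge e$. Put
$$\lambda_0=1-\frac{\theta(2-\theta)}r,\qquad\mu=\frac{\theta\bar\theta}{r-1}.$$
Then
$$1-\lambda_0-\mu=\frac{\theta(r-2+\theta)}{r(r-1)}>0.\tag{10}$$

**Lemma C.3 (Local expansion).** *Fix $0<\gamma\le1/60$. For $\tau\le1$,*
$$\|V_\gamma(P^+)\|_{5/4}\le C_\gamma\big(V_\gamma(P)+\tau^2\big).\tag{11}$$
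*As $\eta^2:=e(P)+\tau^2\to0$, both $\mathbb Ee(P^+)$ and $\mathbb EV_\gamma(P^+)$ equal*
$$\lambda_0e(P)+K\tau^2+o(\eta^2).$$

*Proof.* If $e(P)\ge\frac12$, then $\exp(\gamma\Phi(P))\le3V_\gamma(P)$, and (11) follows from the first assertion of Lemma C.2.

Suppose that $e(P)\le\frac12$. Then $\Phi(P)\le2e(P)\le1$ and $\|w\|^2\ge\|g\|^2/2$. Since $e(P)=\frac12\|P-P^\star\|_F^2$, the triangle inequality gives
$$\sqrt{e(P^+)}\le\sqrt{e(P)}+\|v\|/\|w\|.$$
Now $\|v\|$ has $L^{21}$ norm $O(\eta)$, and $\mathbb E\|g\|^{-7/2}<\infty$ because $r\ge2$. Hölder's inequality gives $\|e(P^+)\|_{3/2}\le C\eta^2$.

Considering the cases $e\le\frac12$ and $e>\frac12$ shows that $V_\gamma\le(2/\gamma)\,e\exp(\gamma\Phi)$ everywhere. Lemma C.2 bounds $\|\exp(\gamma\Phi(P^+))\|_{15/2}$. A second use of Hölder's inequality gives $\|V_\gamma(P^+)\|_{5/4}\le C_\gamma\eta^2$, which proves (11).

For the expansion, write $y=U^\star s+\tau z$ with independent standard complex Gaussian vectors $s,z$. Let $E=(I-P^\star)U$, so that $\|E\|_F^2=e(P)$ and $(I-P)U^\star=-E+O(\eta^2)$. For fixed $s\ne0$ and $z$, we have $\tilde U'\tilde U=I+O(\eta^2)$ and
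$$(I-P^\star)\tilde U=E\Big(I-\theta\frac{ss'}{\|s\|^2}\Big)+\theta\tau\frac{(I-P^\star)zs'}{\|s\|^2}+O(\eta^2).$$
The sum of the two main terms has expected squared Frobenius norm $\lambda_0e(P)+K\tau^2$. Both $e(P^+)$ and $V_\gamma(P^+)$ differ from that squared norm by $o(\eta^2)$ in probability. All three quantities are $O(\eta^2)$ in $L^{5/4}$, so the expectations also differ by $o(\eta^2)$. ∎

**Lemma C.4 (Contraction).** *There are $\gamma\in(0,1/60]$ and $c>0$ such that $V=V_\gamma$ satisfies*
$$\mathbb EV(P^+)\le(1-c)V(P)-\mu e(P)+K\tau^2+o(\tau^2)$$
*as $\tau\to0$, uniformly in $P$.*

*Proof.* Apply Lemma C.3 with $\gamma=1/60$. Charge its remainder to $e(P)$ when $e(P)\ge\tau^2$, and to $\tau^2$ otherwise. By (10), there are $\delta,c>0$ such that
$$\mathbb EV_{1/60}(P^+)\le(1-c-\mu)e(P)+K\tau^2+o(\tau^2)$$
whenever $e(P)\le\delta$. This proves the claim in that region for every $\gamma\le1/60$.

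Now let $e(P)>\delta$. The function $G_0$ is convex, analytic and not linear. It satisfies $G_0(0)=0$ and
$$G_0'(0)=2\theta-\alpha\theta^2\ge\alpha\theta\bar\theta=r\mu.$$
Hence $G_0(u)-r\mu u$ is bounded below by a positive constant for $u\ge\delta/(2r)$. Also $G_\beta\ge G_0-\beta/\theta^2$. It follows that, for some $c_1\in(0,1)$ and all small $\tau$,
$$G_\beta(\bar u)\ge\mu e(P)+2c_1.$$
For a sufficiently small fixed $\gamma$, (8) gives $\mathbb E\exp(\gamma X)\le1-\gamma(\mu e(P)+c_1)$. Therefore
$$\mathbb EV(P^+)\le V(P)-\exp(\gamma\Phi(P))\big(\mu e(P)+c_1\big)\le(1-c_1\gamma)V(P)-\mu e(P).\qquad∎$$

## Appendix D. Proof of Theorem IV.2

**(i) Initialization.** Represent $\mathsf P_0$ by a $d\times r$ standard complex Gaussian matrix $M$. Then
$$\exp\Phi(\mathsf P_0)=\det(M'M)/|\det U^{\star\prime}M|^2.$$
By Gram–Schmidt, the numerator is a product of independent Gamma variables with shapes $d-r+1,\dots,d$. The denominator is such a product with shapes $1,\dots,r$. Thus
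$$\mathbb E\Phi(\mathsf P_0)=\sum_{i=1}^r\ \sum_{j=i}^{i+d-r-1}\frac1j\le r(1+\log d),$$
and Cauchy–Schwarz gives $\mathbb E\exp(\Phi(\mathsf P_0)/8)<\infty$. By Lemma C.2, for every $\sigma$,
$$\mathbb E\exp(\Phi(\mathsf P_t)/8)\le C^{t+1}.\tag{12}$$

**(ii) Global descent.** Let $\sigma=0$, and put $m_t=e_t/(r(1+\tau_t^2))<1$. By (3), at step $t$ we have
$$\beta=\alpha\theta\bar\theta m_t\le2\theta\bar\theta.$$
Lemma C.2 therefore applies, and $G_\beta$ is convex by Lemma C.1. Set $\xi_t=\theta m_t/(1-\bar\theta m_t)$. Jensen's inequality and direct substitution give
$$\begin{aligned}\mathbb E\Phi(\mathsf P_t)-\mathbb E\Phi(\mathsf P_{t+1})&\ge G_\beta(m_t)\\&=-\log\Big[(1-\xi_t)\Big(1+\frac{\xi_t}{r-1}\Big)\Big]\ge\frac{(r-2)\xi_t+\xi_t^2}{r-1}.\end{aligned}\tag{13}$$

Since $e_t\le r$, we have $1+\tau_t^2\le p/(p-\rho)$. Also $\theta\ge p-\rho$, so
$$\xi_t\ge\frac{(p-\rho)^2}{p}\cdot\frac{e_t}{r}.$$
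Summing (13) shows that $e_t\to0$ for every $r\ge2$. For $r\ge3$, it also gives (5).

**(iii) The geometric rate.** Write $V_t=V(\mathsf P_t)$. For any $\sigma$, (3) gives
$$K\tau_t^2=\mu e_t+K\sigma^2/\theta.\tag{14}$$
Average Lemma C.4 over $\mathsf P_t$. The terms $\mu e_t$ cancel, and $\tau_t^2\le C(\mathbb EV_t+\sigma^2)$. Hence there is $\tau_*>0$ such that
$$\mathbb EV_{t+1}\le(1-c)\mathbb EV_t+C\sigma^2\qquad\text{whenever }\tau_t\le\tau_*.\tag{15}$$

If $\sigma=0$, step (ii) gives $\tau_t\to0$, and $\mathbb EV_t$ is finite by (12). Thus $e_t\le\mathbb EV_t$ decays geometrically. This proves (a).

**(iv) Small noise.** Choose $v_*>0$ so that $\mathbb EV_t\le v_*$ implies $\tau_t\le\tau_*$ for all small $\sigma$. Choose $t_0$ such that the noiseless chain has $\mathbb EV_{t_0}<v_*$.

The noiseless $\tau_t$ are positive. By induction on $t$, the law of $\mathsf P_t$ therefore converges in total variation to the noiseless law as $\sigma\to0$. With the uniform integrability supplied by (12), this gives $\mathbb EV_{t_0}\le v_*$ for small $\sigma$. By (15), this bound persists, and
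$$\limsup_t\big(\mathbb EV_t+\tau_t^2\big)\le C\sigma^2.$$

Lemma C.4 bounds the conditional $L^1$ norm of $V_{t+1}$ by $(1-c)(V_t+C\tau_t^2)$. By (11), its conditional $L^{5/4}$ norm is at most a constant times the same quantity. Interpolating between these bounds and applying Minkowski's inequality gives, for some fixed $s>1$,
$$\|V_{t+1}\|_s\le(1-c/2)\|V_t\|_s+C\tau_t^2.$$
Hence, for large $t$, the variable $(e(\mathsf P_t)+\tau_t^2)/\sigma^2$ is bounded in $L^s$, uniformly for small $\sigma$.

The remainder in the expansion of $\mathbb Ee(P^+)$ in Lemma C.3 is $O(\eta^2)$ everywhere and $o(\eta^2)$ near zero. By uniform integrability, its average is $o(\sigma^2)$. With (14), we obtain, uniformly for all large $t$,
$$e_{t+1}=(\lambda_0+\mu)e_t+\frac{\theta(d-r)}{r-1}\sigma^2+o(\sigma^2).$$
Solving this recursion and using (10) proves (b). ∎

## Appendix E. Proof of Theorem IV.3

**(a)** By (1) and Hoeffding's inequality, $Q_0-\rho I$ is flat with probability tending to one. Since $1-p>1-\rho$, Lemma A.2 applies to the projector $I-Q_0$ and the mask $I-D_t$.

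As long as $Q_t=Q_0$, the residual $\gamma_t$ lies in the range of $I-Q_0$ and is annihilated by $I-D_t$. It is therefore zero with probability tending to one, and the estimate does not move. A union bound covers any fixed number of steps.

For the lower bound, $x_t^\star$ is a standard Gaussian vector in a space of dimension $rn$, independent of the other slices. Conditioning on the noise and on $\operatorname{tr}D_t$ linear measurements leaves total variance at least $rn-\operatorname{tr}D_t$. Taking expectations gives the claim.

**(b)** Let $r=1$, and write $y=u^\star s+\tau g$ with independent standard complex Gaussians $s\in\mathbb C$ and $g\in\mathbb C^d$. For any $P$, the updated projector has range spanned by $z=(P+\theta(I-P))y$. Thus
$$e(P^+)=\|(I-P^\star)z\|^2/\|z\|^2.$$

Given $s$, the component of $z$ along a fixed unit vector orthogonal to $u^\star$ is complex Gaussian with variance at least $\theta^2\tau^2$. By the bound on its density, its squared modulus is at least $\theta^2\tau^2/4$ with probability at least $3/4$.

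Also $\|g\|^2\le4d$ with probability at least $3/4$, and in that case $\|z\|^2\le2|s|^2+8d\tau^2$. The density of $|s|^2$ exceeds $1/3$ on $[0,1]$. Consequently
$$\mathbb Ee(P^+)\ge\frac{\theta^2\tau^2}{16}\,\mathbb E\frac1{|s|^2+4d\tau^2}\ge F(\tau^2),\qquad F(x):=\frac{\theta^2x}{48}\log\Big(1+\frac1{4dx}\Big).$$

The function $F$ is increasing, and $F(x)/x\to\infty$ as $x\to0$. By (3), $\tau_t^2\ge ke_t$ with $k=\bar\theta/(\theta(d-1))$, which is positive because $p<1$. Choose $e_*\in(0,e_0]$ such that $F(ke_*)\ge e_*$. Then $e_t\ge e_*$ implies $e_{t+1}\ge F(ke_*)\ge e_*$. By induction, $e_t\ge e_*$ for all $t$. ∎
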